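# Worst-Case Maximal Leakage of Masked Encodings: Sharp Forms of Mrs. Gerber's Lemma for Min-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking of order $d$ represents a sensitive variable as a sum of $d+1$ independent shares in a finite Abelian group. We ask how small the conditional min-entropy of this sum can be, given that of each share. When the order of the group is a prime or a power of two, we find the optimal bound for every $d$ and for arbitrary, possibly unequal, leakages. This covers Boolean masking and arithmetic masking modulo a prime or a power of two. For an arbitrary finite Abelian group and a common leakage level, we find the optimal bound for all sufficiently large $d$. In that setting, the worst-case maximal leakage of the sum vanishes as $d\to\infty$ exactly when each share leaks less than $\log\ell$, where $\ell$ is the least prime factor of the group order. We also give product and Fourier bounds that hold in every finite Abelian group at every order.

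## I. Introduction

A masked device never handles a sensitive variable $X$ directly. It handles shares $X_0,\dots,X_d$ whose sum is $X$, and an attacker sees a noisy observation $Y_i$ of each. An evaluator can measure the leakage of one share much more easily than that of the whole encoding. The basic problem is to bound the second in terms of the first.

For Shannon entropy, the tool is Mrs. Gerber's lemma of Wyner and Ziv [2]. Jog and Anantharam [3] carried it to groups whose order is a power of two, and it was applied to masking in [5]. Other bounds for masking use Rényi information of order two [6] or Doeblin coefficients [7]. For total variation, Dziembowski et al. [8] showed that the tolerable noise depends on the subgroups available.

Conditional min-entropy measures the probability $\mathbb P_s$ of guessing correctly. Hirche [4] solved the binary case. Béguinot, Liu, Rioul, Cheng and Guilley [1] treated every Abelian group of finite order $M$. Let $p_i=\mathbb P_s(X_i|Y_i)$ with $p_0\le\dots\le p_d$, let $k=\lfloor 1/p_0\rfloor$, and let $j$ be the last index with $p_j\le 1/k$. Their inequality [1, Thm. 7] is

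$$
\mathbb P_s(X|\mathbf Y)\le \frac1{k+1}+\frac{k^{j}}{k+1}\prod_{i=0}^{j}\bigl((k+1)p_i-1\bigr). \tag{1}
$$

It is optimal for two shares. Its right side is never below $1/(k+1)$, however, so it can approach $1/M$ only if $k\ge M-1$. The refinement in [1] that allows side information needs a high-noise condition on every individual observation. The authors ask for better bounds when suitable subgroups are absent, especially in groups of prime order, and they raise the question of the parity of $d$. To our knowledge, the optimal bound with side information was not known for $d\ge2$ beyond the binary case and these special regimes.

More is known without side information. Lev [10] showed that intervals maximize the number of solutions of a linear equation modulo a prime, and Madiman et al. [12] derived entropy inequalities from his theorem. Huczynska, Rakhmonov and Yip [11] recently proved the analogue in $\mathbb Z_2^u$, with initial segments. These results give the exact answer in those groups when there is no side information and every $1/p_i$ is an integer. For other values the unconditional problem is delicate even over the integers [13].

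### Contributions

We obtain the following results with arbitrary side information.

- For groups whose order is a prime or a power of two, Theorem 2 gives the optimal inequality for all $d$ and all $p_i$. For other prime powers it gives a bound that implies (1) and is optimal on an explicit set of parameters.
- For every finite Abelian group and a common leakage level, Theorem 4 gives the optimal inequality for $d$ large enough, depending on the group and the level.
- For every finite Abelian group and every $d$, Theorems 1 and 3 give product and Fourier bounds. They remove the high-noise condition of [1] and identify the exact decay rate and noise threshold.

Section II fixes notation. Section III reduces the problem to random sets and proves the product bound. Section IV treats groups of prime power order, and Section V treats general groups. Section VI concludes.

## II. Preliminaries and Notations

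### A. Framework and Notations

Let $G$ be an Abelian group of order $M$, exponent $e$ and least prime factor $\ell$. Let $d\ge1$ and $n=d+1$. The pairs $(X_i,Y_i)$, $0\le i\le d$, are independent, with $X_i\in G$ and $Y_i$ in any measurable space. Put $X=X_0+\dots+X_d$ and $\mathbf Y=(Y_0,\dots,Y_d)$. Recall that

$$
\mathbb P_s(X|\mathbf Y)=\mathbb E\max_x\mathbb P(X=x|\mathbf Y)=\exp(-H_\infty(X|\mathbf Y)).
$$

**Definition 1 (Optimal Bound).** For $\mathbf a\in(0,M]^n$, let $F_G(\mathbf a)$ be the supremum of $\mathbb P_s(X|\mathbf Y)$ subject to $\mathbb P_s(X_i|Y_i)\le1/a_i$ for all $i$. Put

$$
\varepsilon_i=M/a_i-1,\qquad \Phi_G(\boldsymbol\varepsilon)=MF_G(\mathbf a)-1 .
$$

Thus the best possible Mrs. Gerber's lemma is $H_\infty(X|\mathbf Y)\ge-\log F_G(\mathbf a)$, with $a_i=\exp H_\infty(X_i|Y_i)$. For uniform shares, the maximal leakage [17] of a share is $I_\infty(X_i;Y_i)=\log(1+\varepsilon_i)$, and the lemma reads

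$$
I_\infty(X;\mathbf Y)\le\log\bigl(1+\Phi_G(\boldsymbol\varepsilon)\bigr).
$$

A value $a_i\le1$ imposes no constraint. A scalar argument, as in $F_G(a)$, means that all $n$ coordinates are equal.

A function $\Gamma$ of integer tuples is extended to real tuples by $\Gamma(\mathbf a)=\mathbb E\,\Gamma(K_0,\dots,K_d)$. Here the *roundings* $K_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$ are independent with means $a_i$. If $\Gamma$ is concave in each argument separately, so is its extension. Applying Jensen's inequality $n$ times then gives, for independent integer variables $L_i$,

$$
\mathbb E\,\Gamma(L_0,\dots,L_d)\le\Gamma(\mathbb EL_0,\dots,\mathbb EL_d). \tag{2}
$$

### B. Two Counting Functions

For subsets $A_0,\dots,A_d$ of $G$, write

$$
r_{\mathbf A}=1_{A_0}*\dots*1_{A_d},\qquad R(\mathbf A)=\max_x r_{\mathbf A}(x).
$$

An *interval* of $\mathbb Z_q$ is a set of consecutive residues, possibly empty or full.

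**Definition 2 (Interval Count).** For integers $0\le k_i\le q$, let $T_q(\mathbf k)$ be the number of integer tuples with $0\le x_i<k_i$ and

$$
x_0+\dots+x_d\equiv\Bigl\lfloor\tfrac12\sum_i(k_i-1)\Bigr\rfloor\pmod q .
$$

**Lemma 1.** If the $A_i$ are intervals of $\mathbb Z_q$ of sizes $k_i$, then $R(\mathbf A)=T_q(\mathbf k)$. The function $T_q$ is concave in each argument.

*Proof.* See Appendix A. ∎

**Definition 3 (Han–Monsky Function [14]).** For a prime $\ell$ and integers $k_i\ge0$,

$$
D_\ell(\mathbf k)=\dim\ \mathbb F_\ell[t_0,\dots,t_d]\big/\bigl(t_0^{k_0},\dots,t_d^{k_d},\ t_0+\dots+t_d\bigr).
$$

The next lemma collects properties from the calculus of [14]. We include a proof.

**Lemma 2.** The symmetric function $D_\ell$ has the following properties.

(a) It is concave in each argument, and $D_\ell(\mathbf k)\le k_1\cdots k_d$.

(b) $D_\ell(\ell^j\mathbf k)=\ell^{jd}D_\ell(\mathbf k)$.

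(c) If $Q\ge\max k_i$ is a power of $\ell$, then $D_\ell(\mathbf k)-Q^{-1}\prod k_i$ is unchanged when two of the $k_i$ are replaced by $Q-k_i$.

(d) $D_\ell(\mathbf k)=T_\ell(\mathbf k)$ when all $k_i\le\ell$.

(e) $D_2(\mathbf k)$ is the number of integer tuples with $0\le x_i<k_i$ whose bitwise XOR is zero.

*Proof.* See Appendix B. ∎

## III. List Channels: Product Bound

### A. Reduction to Random Sets

For $\mathbf a\in[0,M]^n$, let $V_G(\mathbf a)$ be the maximum of $\mathbb E R(\mathbf A)$ over independent random subsets $A_i\subseteq G$ with $\mathbb E|A_i|=a_i$. The maximum exists by compactness. The next lemma adapts the level-set decomposition familiar from rearrangement inequalities.

**Lemma 3 (Lists Are the Worst Leakage).** For $\mathbf a\in(0,M]^n$,

$$
F_G(\mathbf a)=\frac{V_G(\mathbf a)}{a_0\cdots a_d}. \tag{3}
$$

If all $a_i\ge1$, the supremum is attained by uniform shares with $\mathbb P_s(X_i|Y_i)=1/a_i$.

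*Proof.* Take pairs that satisfy the constraints. Let $f_{i,y}$ be the law of $X_i$ given $Y_i=y$, and let $g_i(y)=\max_x f_{i,y}(x)$. The measure $a_ig_i\,dP_{Y_i}$ has mass at most one. Draw $y_i$ from it, and set $A_i=\emptyset$ with the remaining probability. Given $y_i$, draw $U_i$ uniformly in $(0,1)$ and set

$$
A_i=\{x: f_{i,y_i}(x)>U_i\,g_i(y_i)\}.
$$

The conditional mean of $1_{A_i}$ is $f_{i,y_i}/g_i(y_i)$, so $\mathbb E|A_i|=a_i$. The mean of a maximum is at least the maximum of the means. Hence

$$
\mathbb ER(\mathbf A)\ge\int\max_x\,(f_{0,y_0}*\dots*f_{d,y_d})(x)\prod_i a_i\,dP_{Y_i}(y_i)=\mathbb P_s(X|\mathbf Y)\prod_ia_i .
$$

Conversely, given random sets $A_i$, define the *list channel*: $Y_i=B$ with probability $\mathbb P(A_i=B)|B|/a_i$, and $X_i$ is then uniform on $B$. It satisfies

$$
\mathbb P_s(X_i|Y_i)=\frac{\mathbb P(A_i\ne\emptyset)}{a_i},\qquad \mathbb P_s(X|\mathbf Y)=\frac{\mathbb ER(\mathbf A)}{\prod_i a_i}.
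$$

This proves (3).

Now let all $a_i\ge1$. Among the maximizers, choose one that minimizes $\sum_i\mathbb P(A_i=\emptyset)$. If $A_i$ can be empty, it also takes some value $B$ with $|B|\ge2$. Pick $x\in B$ and move equal small masses from $\emptyset$ and $B$ to $\{x\}$ and $B\setminus\{x\}$. The mean size is preserved. The value $\mathbb ER$ does not decrease, because $R$ is subadditive in each set. This contradicts our choice, so no $A_i$ can be empty. Finally, translating the sets independently and uniformly preserves $R$ and makes the shares uniform. ∎

Let $H$ be a subgroup. Using subsets of $H$, or preimages of subsets of $G/H$, gives

$$
V_G(\mathbf a)\ge V_H(\mathbf a)\ \text{ if all }a_i\le|H|,\qquad\quad \Phi_G(\boldsymbol\varepsilon)\ge\Phi_{G/H}(\boldsymbol\varepsilon). \tag{4}
$$

### B. Product Bound and Reflection

**Theorem 1 (Product Bound).** Let $G$ be any finite Abelian group.

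(a) If $d$ is even, then $\Phi_G(\boldsymbol\varepsilon)\le\varepsilon_0\cdots\varepsilon_d$. Equality holds when all $\varepsilon_i\le1/(\ell-1)$.

(b) If $d$ is odd and all $\varepsilon_i>0$, then

$$
\Phi_G(\boldsymbol\varepsilon)=\varepsilon_0\cdots\varepsilon_d\ \Phi_G(1/\varepsilon_0,\dots,1/\varepsilon_d)\le\varepsilon_0\cdots\varepsilon_d\,\min\Bigl\{M-1,\frac1{\max_i\varepsilon_i}\Bigr\}.
$$

*Proof.* Put $W_G(\mathbf a)=V_G(\mathbf a)-M^{-1}\prod a_i$, so that $\Phi_G=MW_G/\prod a_i$. We have

$$
r_{\mathbf A}-\frac1M\prod_i|A_i|=\Bigl(1_{A_0}-\frac{|A_0|}M\Bigr)*\dots*\Bigl(1_{A_d}-\frac{|A_d|}M\Bigr). \tag{5}
$$

Complementing a set changes the sign of its factor. Therefore

$$
W_G(\mathbf a)\text{ is unchanged when two of the }a_i\text{ are replaced by }M-a_i. \tag{6}
$$

Since $M-a_i=a_i\varepsilon_i$, this gives the identity in (b). The inequality follows from the trivial bounds $F_G(\mathbf b)\le1$ and $F_G(\mathbf b)\le1/\max b_i$. The second holds because $R$ is at most the product of any $d$ of the sizes.

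For even $d$, let $B_i=G\setminus A_i$. Then (5) equals $M^{-1}\prod|B_i|-r_{\mathbf B}$, which is at most $M^{-1}\prod|B_i|$. Taking means proves the bound in (a).

Finally, $\varepsilon_i\le1/(\ell-1)$ means $M-a_i\le M/\ell$. In that case all the $B_i$ can be chosen inside one subgroup of index $\ell$. Then $r_{\mathbf B}$ vanishes outside this subgroup, and equality holds. ∎

**Remark 1.** Expanding at $\boldsymbol\varepsilon=0$ gives the asymptotic bound of [1, Thm. 10], with the same constants and without its condition on each observation. The argument is a counterpart, for the largest posterior probability, of the use of the smallest one in Doeblin decompositions [7].

## IV. Mrs. Gerber's Lemma for Min-Entropy in Groups of Prime Power Order

### A. The Optimal Inequality

**Theorem 2 (Prime Power Order).** Let $G$ be Abelian of order $M=\ell^u$. Let $p_i=\mathbb P_s(X_i|Y_i)$ and $a_i=1/p_i$. For every $d\ge1$,

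$$
\boxed{\ \exp\bigl(-H_\infty(X|\mathbf Y)\bigr)\le p_0\cdots p_d\ D_\ell(1/p_0,\dots,1/p_d).\ } \tag{7}
$$

The right side equals $F_G(\mathbf a)$, and is attained by uniform shares, in each of these cases:

1. $\ell=2$;
2. all $a_i\le\ell$, which always holds when $M$ is prime;
3. all $a_i\in\{\ell^j,2\ell^j,\dots,\ell^{j+1}\}$ for one integer $0\le j<u$.

The proof uses the following counting bound.

**Lemma 4.** For subsets of an Abelian group of order $\ell^u$, we have $R(\mathbf A)\le D_\ell(|A_0|,\dots,|A_d|)$.

In view of Lemma 2(d) and (e), this is the bound of [10] for $\mathbb Z_\ell$ and that of [11] for $\mathbb Z_2^u$. The proof below treats all these groups at once. It follows the tradition of algebraic methods for sumsets, in particular Kronecker sums [15] and the polynomial method in positive characteristic [16].

*Proof.* Let $k_{i,w}\ge0$ be integers indexed by $w\in\mathbb F_\ell$, and put $k_i=\sum_wk_{i,w}$. We first show that for every $z\in\mathbb F_\ell$,

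$$
\sum_{w_0+\dots+w_d=z}D_\ell(k_{0,w_0},\dots,k_{d,w_d})\le D_\ell(\mathbf k). \tag{8}
$$

Put $f_i(t)=\prod_w(t-w)^{k_{i,w}}$ and $\theta=t_0+\dots+t_d-z$. By the Chinese remainder theorem,

$$
\bigotimes_i\mathbb F_\ell[t_i]/(f_i(t_i))=\bigoplus_{\mathbf w}\ \bigotimes_i\mathbb F_\ell[t_i]/\bigl((t_i-w_i)^{k_{i,w_i}}\bigr).
$$

On the summand $\mathbf w$, multiplication by $\theta$ is the scalar $\sum w_i-z$ plus a nilpotent operator. It is invertible if the scalar is nonzero. Otherwise its cokernel has dimension $D_\ell(k_{0,w_0},\dots,k_{d,w_d})$. So the left side of (8) is the codimension of the ideal $I=(f_0(t_0),\dots,f_d(t_d),\theta)$.

The top-degree parts of these generators are $t_i^{k_i}$ and $\sum t_i$. By induction on the degree, any set of monomials that spans the quotient in Definition 3 also spans the quotient by $I$. This proves (8).

We now induct on $u$. For $u=0$, both sides of the lemma equal $\prod|A_i|$. For $u\ge1$, choose a subgroup $H$ of index $\ell$ and identify $G/H$ with $\mathbb F_\ell$. Let $k_{i,w}$ be the number of elements of $A_i$ in the coset $w$. Fix $x\in G$, with image $z$. Sort the representations of $x$ by the cosets $w_0,\dots,w_d$ of their summands. After translation into $H$, the induction hypothesis bounds each class by the corresponding term of (8). Hence $r_{\mathbf A}(x)\le D_\ell(\mathbf k)$. ∎

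*Proof of Theorem 2.* Lemma 4, Lemma 2(a) and (2) give $V_G(\mathbf a)\le D_\ell(\mathbf a)$. By (3), this is (7). By Lemma 3, it remains to prove $V_G(\mathbf a)\ge D_\ell(\mathbf a)$ in the three cases.

*Case 1.* We induct on $u$, allowing all $\mathbf a\in[0,M]^n$. For $u=0$, both sides equal $\prod a_i$. Let $u\ge1$. The reflection in Lemma 2(c) extends to real arguments and agrees with (6). After reflecting and relabeling, we may therefore assume $a_1,\dots,a_d\le M/2$. Let $H$ have index two.

If $a_0\le M/2$, use (4) and the induction hypothesis. Otherwise choose $A_0\supseteq H$ and $A_i\subseteq H$ for $i\ge1$. This gives $V_G(\mathbf a)\ge a_1\cdots a_d\ge D_2(\mathbf a)$.

*Case 2.* In a subgroup of order $\ell$, take intervals whose sizes are the roundings of the $a_i$. Lemmas 1 and 2(d) give $\mathbb ER=T_\ell(\mathbf a)=D_\ell(\mathbf a)$.

*Case 3.* Write $\mathbf a=\ell^j\mathbf k$. Map a subgroup of order $\ell^{j+1}$ onto $\mathbb Z_\ell$ and take preimages of intervals of sizes $k_i$. Then $R=\ell^{jd}T_\ell(\mathbf k)=D_\ell(\mathbf a)$, by Lemma 2(b) and (d). ∎

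**Remark 2 (Comparison with (1)).** Replace $D_\ell(\mathbf k)$ by the upper bound $\prod k_i/\max k_i$. The right side of (7) becomes $\mathbb E[1/\max K_i']$, where $K_i'$ is the size-biased version of the rounding $K_i$. In the notation of (1), $K_i'$ equals $k$ with probability $k((k+1)p_i-1)$ for $i\le j$, and equals $k+1$ otherwise. For $i>j$ we have $K_i'\le k$. The mean is therefore exactly the right side of (1), so (7) implies (1).

**Remark 3 (Worst Channels).** For prime $M$, a worst channel reveals a uniformly placed interval containing $X_i$, of size $\lfloor a_i\rfloor$ or $\lceil a_i\rceil$. For Boolean masking, Lemma 2(e) gives an additive worst channel $Y_i=X_i\oplus Z_i$. The noise $Z_i$ has probabilities $(p_i,\dots,p_i,1-\lfloor a_i\rfloor p_i,0,\dots,0)$ on $0,1,2,\dots$. Neither channel depends on $d$ or on the other shares.

### B. Masking in Groups of Order a Power of Two

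**Corollary 1.** Let $M$ be a power of two and $1<a\le M$. Let $h$ be the least power of two with $h\ge a$, and put $\delta=h/a-1$. With $F_G(b)=1$ for $0\le b\le1$,

$$
hF_G(a)-1=\begin{cases}\delta^{d+1}&\text{if $d$ is even,}\\ \delta^{d+1}\bigl(hF_G(h-a)-1\bigr)&\text{if $d$ is odd.}\end{cases}
$$

In particular, $\Phi_G(\varepsilon)=\varepsilon^{d+1}$ for even $d$ and $\varepsilon\le1$. For odd $d$ and $1/(M-1)\le\varepsilon\le1$,

$$
\varepsilon^d/3\le\Phi_G(\varepsilon)\le\varepsilon^d .
$$

*Proof.* By Theorem 2, $F_G$ agrees on $[1,h]$ with $F_H$, where $H$ is a subgroup of order $h$. Apply Theorem 1 in $H$.

In the last statement, the upper bound is Theorem 1(b). For the lower bound, let $v$ be the largest power of two with $v\le1+1/\varepsilon$, so that $2\le v\le M$. Revealing the coset of each share modulo a subgroup of index $v$ gives $\Phi_G(1/\varepsilon)\ge v-1$. Since $1/\varepsilon<2v-1\le3(v-1)$, the identity in Theorem 1(b) concludes. ∎

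In this range, moving from an even order to the next odd order improves the worst case by a factor of at most three. The table shows bounds on $M\,\mathbb P_s(X|\mathbf Y)-1$ for $M=256$ and $\varepsilon=0.1$.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bound (1) | 0.0991 | 0.0988 | 0.0987 | 0.0987 |
| Optimal value | 0.0991 | $10^{-3}$ | $7.31\cdot10^{-4}$ | $10^{-5}$ |

**Remark 4.** Corollary 1 conflicts with the unconditional refinement [1, Thm. 9], which cannot hold as stated. For three variables uniform on a subgroup of order two, that statement bounds the largest probability of the sum by $3/8$. The true value is $1/2$. We do not use that refinement.

## V. Extension to Any Finite Abelian Group

### A. Decay Rate and Noise Threshold

For $q\ge2$, let $s_q$ be the piecewise linear function on $[0,q]$ that equals $\sin(\pi k/q)/\sin(\pi/q)$ at each integer $k$. It is concave, and its slope drops strictly at each of $1,\dots,q-1$. With $b=q/(1+\varepsilon)$, put

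$$
\rho_q(\varepsilon)=\frac{s_q(b)}{b},\qquad \Psi_q(\varepsilon)=\frac{q\,T_q(b,\dots,b)}{b^{\,n}}-1 .
$$

By Lemma 1, $\Psi_q(\varepsilon)$ is the value of $q\,\mathbb P_s(X|\mathbf Y)-1$ achieved in $\mathbb Z_q$ by intervals of rounded sizes. All maxima over divisors $q$ below are restricted to $q\ge2$.

**Theorem 3 (Fourier Bound).** For every finite Abelian group, every $d\ge1$ and all $\varepsilon_i\ge0$,

$$
\max_{q\mid e}\ \prod_{i=0}^d\rho_q(\varepsilon_i)\ \le\ \Phi_G(\boldsymbol\varepsilon)\ \le\ \sqrt{\varepsilon_0\varepsilon_1}\ \max_{q\mid e}\ \prod_{i=2}^d\rho_q(\varepsilon_i).
$$

*Proof.* See Appendix C. The upper bound adapts the method of Benhamouda et al. [9] for bounded-length leakage over prime fields. ∎

**Corollary 2 (Threshold).** For a common level $\varepsilon>0$, put $\rho=\max_{q\mid e}\rho_q(\varepsilon)$. Then

$$
\rho^{d+1}\le\Phi_G(\varepsilon)\le\varepsilon\rho^{d-1}.
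$$

Hence $\Phi_G(\varepsilon)\to0$ as $d\to\infty$ if and only if $\log(1+\varepsilon)<\log\ell$.

*Proof.* We have $s_q(b)=b$ for $b\le1$ and $s_q(b)<b$ for $b>1$. So $\rho_q(\varepsilon)<1$ exactly when $1+\varepsilon<q$. The least divisor $q\ge2$ of $e$ is $\ell$. ∎

By comparison, (1) proves decay only for $\varepsilon<1/(M-1)$.

### B. The Optimal Inequality at Large Masking Order

For a divisor $N$ of $M$ and $0\le a\le N$, define $f_d(a,N)$ as follows. If $a\le1$, it equals $1$. Otherwise, let $h$ be the least divisor of $N$ with $h\ge a$, let $\lambda$ be the least prime factor of $h$, and put $\delta=h/a-1$. Then set

$$
hf_d(a,N)-1=\begin{cases}
\displaystyle\max_{q\mid\gcd(h,e)}\Psi_q(\delta)&\text{if }\delta>\frac1{\lambda-1},\\[2mm]
\delta^{d+1}&\text{if }\delta\le\frac1{\lambda-1},\ d\text{ even},\\[1mm]
\delta^{d+1}\bigl(hf_d(h-a,h)-1\bigr)&\text{if }\delta\le\frac1{\lambda-1},\ d\text{ odd}.
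\end{cases} \tag{9}
$$

In the last case $h-a\le h/\lambda$, so the recursion ends.

**Theorem 4 (Any Group, Large Order).** For every finite Abelian group $G$ and every $a\in[1,M]$, there is $d_0=d_0(G,a)$ such that

$$
F_G(a)=f_d(a,M)\qquad\text{for all }d\ge d_0 .
$$

Moreover, $F_G(a)\to1/h$ as $d\to\infty$, where $h$ is the least divisor of $M$ with $h\ge a$.

*Proof.* See Appendix D. ∎

At large order, the optimal bound thus depends on the group only through its order and exponent.

These bounds also apply to key recovery. In the attack model of [1], the key is uniform on $G$ and the attacker sees $m$ traces through a memoryless channel. There, [1, Thm. 3] states that the success probability satisfies $\log(M\mathbb P_s)\le mI_\infty(X;\mathbf Y)$. This gives the following.

**Corollary 3 (Bound on $\mathbb P_s$).** In that model, $\mathbb P_s\le(1+\Phi_G(\boldsymbol\varepsilon))^m/M$. For even $d$, in every finite Abelian group and at every noise level,

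$$
\mathbb P_s\le\frac1M\Bigl(1+\prod_{i=0}^d\bigl(\exp I_\infty(X_i;Y_i)-1\bigr)\Bigr)^m .
$$

We do not claim that this is optimal for $m>1$.

## VI. Conclusion and Perspectives

Mrs. Gerber's lemma for min-entropy is now known exactly, for any number of shares, in groups whose order is a prime or a power of two. In every other finite Abelian group it is known exactly at a common leakage level once the masking order is large.

For those other groups, small orders and unequal leakages remain open outside the equality cases above. We have also not made $d_0$ explicit. It would be interesting to know whether $d_0=1$ always works.

## Appendix

### A. Background on Intervals

The *center* of the interval $\{v,\dots,v+k-1\}\subseteq\mathbb Z_q$ is $v+(k-1)/2\in\mathbb R/q\mathbb Z$. The empty and full intervals may be given any center. Intervals with a common center $c$ are nested, and the nonempty ones contain $\lfloor c\rfloor$.

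*Proof of Lemma 1.* We claim that the convolution of two intervals with centers $c,c'$ is a sum of indicators of intervals with center $c+c'$. For sizes with $k+k'\le q+1$, this follows from

$$
1_{[0,k)}*1_{[0,k')}=\sum_{0\le j<\min(k,k')}1_{[j,\,k+k'-1-j)} .
$$

For larger sizes, complement both intervals. Each center moves by $q/2$, and the convolution decreases by the positive constant $k+k'-q$. The claim follows from the first case.

By induction, the convolution of the intervals $[0,k_i)$ is a sum of indicators of intervals with center $c=\frac12\sum(k_i-1)$. It is therefore largest at $\lfloor c\rfloor$, which gives $R=T_q$.

Similarly, write $1_{A_1}*\dots*1_{A_d}=\sum_j1_{J_j}$ with concentric intervals $J_j$. Then

$$
r_{\mathbf A}(x)=\sum_j|(x-A_0)\cap J_j|\le\sum_j\min(k_0,|J_j|).
$$

Equality holds when $x-A_0$ consists of $k_0$ points nearest to the center. So $T_q$ is concave in $k_0$, and by symmetry in each argument. ∎

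Put $\omega=\exp(2\pi\mathrm i/q)$ and $\widehat B=\sum_{x\in B}\omega^x$ for $B\subseteq\mathbb Z_q$. An interval $I$ of size $k$ and center $c$ has $\widehat I=\exp(2\pi\mathrm ic/q)\,s_q(k)$. Let $\Pi_k$ be the convex hull of these values over all intervals of size $k$.

**Lemma 5.**

(a) If $B$ has size $k$ and is not an interval, then $\widehat B$ lies in the interior of $\Pi_k$. In particular $|\widehat B|<s_q(k)$.

(b) If $I$ is an interval of size $2\le k\le q-2$ and $v\not\equiv0,\pm1\pmod q$, then $|\sum_{x\in I}\omega^{vx}|<s_q(k)$.

*Proof.* (a) Fix a direction in the plane. A set of size $k$ maximizes the component of $\widehat B$ in that direction only if it consists of $k$ roots of unity nearest to the direction. Every such set is an interval. So for any other set, $\widehat B$ satisfies every supporting inequality of $\Pi_k$ strictly.

(b) By complementation and conjugation, assume $k\le q/2$ and $2\le v\le q/2$. The sum has modulus $|g(\pi v/q)|$, where

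$$
g(t)=\frac{\sin kt}{\sin t}=\sum_{j=0}^{k-1}\cos\bigl((k-1-2j)t\bigr).
$$

On $(0,\pi/k]$, the function $g$ decreases strictly to $0$. On $[\pi/k,\pi/2]$,

$$
|g|\le\frac1{\sin(\pi/k)}<\frac1{\sin(\pi/2k)}=g(\pi/2k)\le g(\pi/q).
$$

In both ranges, $|g(\pi v/q)|<g(\pi/q)=s_q(k)$. ∎

### B. Proof of Lemma 2

Write $D=D_\ell$ and $\mathbb F=\mathbb F_\ell$.

*(a)* Let $\theta=t_1+\dots+t_d$ act on $N=\mathbb F[t_1,\dots,t_d]/(t_1^{k_1},\dots,t_d^{k_d})$, with Jordan blocks of sizes $\lambda_j$. Eliminating $t_0$ gives

$$
D(\mathbf k)=\dim N/\theta^{k_0}N=\sum_j\min(k_0,\lambda_j).
$$

This is concave in $k_0$ and at most $\dim N=k_1\cdots k_d$.

*(b)* We have $\theta^{\ell^j}=\sum_{i\ge1}t_i^{\ell^j}$. Also, $\mathbb F[t_1,\dots,t_d]$ is free of rank $\ell^{jd}$ over $\mathbb F[t_1^{\ell^j},\dots,t_d^{\ell^j}]$. The claim follows from the description $D(\mathbf k)=\dim N/\theta^{k_0}N$.

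*(c)* Put $s=k_2\cdots k_d$. The case $s=0$ is trivial, so assume $s>0$. Let

$$
S=\mathbb F[t_0,\dots,t_d]\big/\bigl(t_0^Q,t_1^Q,t_2^{k_2},\dots,t_d^{k_d},\ \textstyle\sum_i t_i\bigr).
$$

Since $(\sum t_i)^Q=\sum t_i^Q$, the relation $t_0^Q=0$ is redundant. Thus $S=\mathbb F[t_1,\dots,t_d]/(t_1^Q,t_2^{k_2},\dots,t_d^{k_d})$, of dimension $Qs$. The subspace $U_i(k)=t_i^kS$ has dimension $(Q-k)s$ for $i=1$, and by symmetry also for $i=0$.

Pair $f,g\in S$ by the coefficient of $t_1^{Q-1}\prod_{i\ge2}t_i^{k_i-1}$ in $fg$. This bilinear form is nondegenerate. The spaces $U_i(k)$ and $U_i(Q-k)$ are orthogonal, so by dimension they are orthogonal complements. Therefore

$$
\begin{aligned}
D(\mathbf k)&=\operatorname{codim}\bigl(U_0(k_0)+U_1(k_1)\bigr)=\dim\bigl(U_0(Q-k_0)\cap U_1(Q-k_1)\bigr)\\
&=(k_0+k_1-Q)s+D(Q-k_0,Q-k_1,k_2,\dots,k_d).
\end{aligned}
$$

This is (c), because $k_0k_1-(Q-k_0)(Q-k_1)=Q(k_0+k_1-Q)$.

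*(d)* Allow tuples of any positive length with entries at most $\ell$. Both $\Gamma=D$ and $\Gamma=T_\ell$ are symmetric, vanish if an entry is $0$, and equal $1$ on a single positive entry. Both are unchanged when an entry $1$ is appended. We check that both satisfy

$$
\Gamma(2,k,\mathbf k')=\Gamma(k+1,\mathbf k')+\Gamma(k-1,\mathbf k')\quad(1\le k<\ell),\qquad \Gamma(2,\ell,\mathbf k')=2\Gamma(\ell,\mathbf k'). \tag{10}
$$

For $T_\ell$, the first relation follows from $1_{[0,2)}*1_{[0,k)}=1_{[0,k+1)}+1_{[1,k)}$. The second holds because convolution with the full interval is constant.

For $D$, note that $D(\mathbf k)$ is the number of Jordan blocks of $\sum t_i$ on $\bigotimes_i\mathbb F[t_i]/(t_i^{k_i})$. On $\mathbb F[x,y]/(x^2,y^k)$, the operator $x+y$ has at most two blocks. Also $(x+y)^k=kxy^{k-1}$ and $(x+y)^{k+1}=0$. So the block sizes are $k+1,k-1$ when $k<\ell$, and $\ell,\ell$ when $k=\ell$. Tensoring with the other factors gives (10).

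These rules determine $\Gamma$. Suppose first that all entries but the last are at most $2$. The rules then shorten the tuple by merging entries into the last one. In general, apply $\Gamma(k+1,\mathbf k')=\Gamma(2,k,\mathbf k')-\Gamma(k-1,\mathbf k')$ to a non-last entry $k+1\ge3$. This lowers the sum of $\max(k_i-2,0)$ over the non-last entries. Hence $D=T_\ell$.

*(e)* Let $C(\mathbf k)$ be the XOR count. We induct on a power of two $Q\ge\max k_i$; the case $Q=1$ is clear. In $[0,Q)$, the complement of $[0,k)$ is the XOR translate of $[0,Q-k)$ by $Q-1$. When two sets are complemented, the two translations cancel. So (5) shows that $C$ also satisfies (c).

We may thus assume $k_1,\dots,k_d\le Q/2$. If $k_0\le Q/2$, the induction hypothesis applies. Otherwise $C(\mathbf k)=k_1\cdots k_d$. The same holds for $D_2$, because $\theta^{Q/2}=0$ on $N$. ∎

### C. Proof of Theorem 3

For a character $\chi$ of $G$, put $\widehat A(\chi)=\sum_{x\in A}\chi(x)$. Let $\mu$ be the law of a random set with mean size $a=M/(1+\varepsilon)$, and put $c(\mu,\chi)=\mathbb E|\widehat A(\chi)|/a$.

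Let $\chi$ have order $q\ge2$, and put $\kappa=M/q$. The character identifies $G/\ker\chi$ with $\mathbb Z_q$. For $1\le j\le\kappa$, let the *layer* $B_j\subseteq\mathbb Z_q$ be the set of cosets containing at least $j$ points of $A$. Then $\widehat A(\chi)=\sum_j\widehat B_j$ and $|A|=\sum_j|B_j|$. By Lemma 5(a) and the concavity of $s_q$,

$$
\mathbb E|\widehat A(\chi)|\le\mathbb E\sum_j|\widehat B_j|\le\mathbb E\sum_js_q(|B_j|)\le\kappa\,s_q(a/\kappa). \tag{11}
$$

That is, $c(\mu,\chi)\le\rho_q(\varepsilon)$. Equality holds for preimages of intervals whose size is the rounding of $a/\kappa$.

For laws $\mu_0,\dots,\mu_d$, put $\varphi=M\,\mathbb ER/\prod a_i-1$. Its maximum is $\Phi_G$. Fourier inversion gives

$$
\varphi=\frac1{\prod a_i}\,\mathbb E\max_x\sum_{\chi\ne1}\overline{\chi(x)}\prod_i\widehat A_i(\chi)\ \le\ \sum_{\chi\ne1}\prod_ic(\mu_i,\chi). \tag{12}
$$

By Jensen's inequality and Parseval's identity,

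$$
\sum_{\chi\ne1}c(\mu_i,\chi)^2\le\frac{\mathbb E\bigl[|A_i|(M-|A_i|)\bigr]}{a_i^2}\le\varepsilon_i .
$$

Apply (11) to the shares $i\ge2$ and the Cauchy–Schwarz inequality to the other two. The orders of characters are exactly the divisors of $e$, so this proves the upper bound.

For the lower bound, let $g$ be the function (5), which has sum zero. The nonnegative function $\max g-g$ has sum $M\max g$. At $\chi\ne1$, its Fourier coefficient has modulus $\prod|\widehat A_i(\chi)|$. Hence $M\max g\ge\prod|\widehat A_i(\chi)|$, and so $\varphi\ge\prod c(\mu_i,\chi)$. Choose laws that attain equality in (11). ∎

### D. Proof of Theorem 4

The case $a=1$ is trivial, so fix $a>1$. The laws of a random subset of $G$ with mean size $a$ form a polytope. Let $\mathcal E$ be its finite set of vertices. Since $\mathbb ER$ is affine in each law, for every $n$ there is an optimal tuple $(\mu_0,\dots,\mu_d)\in\mathcal E^n$. We work with such a tuple. A law *charges* a set if it gives it positive probability. All constants and error terms below depend only on $G$ and $a$.

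**Step 1: Reduction to a subgroup.** Let $h$ be the least divisor of $M$ with $h\ge a$. We show that $F_G(a)\to1/h$ and that, for large $n$,

$$
F_G(a)=\max_{H\le G,\ |H|=h}F_H(a). \tag{13}
$$

By (4), the left side is at least the right side, which is at least $1/h$.

Consider the list channels of the optimal tuple. Some law occurs at least $n/|\mathcal E|$ times, and it charges a set $B$ with $|B|\ge a$. Let $H$ be the subgroup generated by $B-B$. Then $|H|\ge a$, so $|H|\ge h$.

The number of indices with $Y_i=B$ tends to infinity in probability. Every character that is nontrivial on $H$ satisfies $|\widehat B(\chi)|<|B|$. So the posterior of $X$ is asymptotically invariant under $H$, and

$$
F_G(a)=\frac1{|H|}\,\mathbb E\max_{C\in G/H}\mathbb P(X\in C|\mathbf Y)+o(1).
$$

The error is uniform because there are finitely many choices of the law and of $B$. Since $F_G(a)\ge1/h$, we get $|H|=h$ for large $n$, and $F_G(a)\to1/h$.

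Suppose that some $\mu_i$ charges a set $B'$ meeting two cosets of $H$. The event $Y_i=B'$ has probability at least a constant $\eta>0$. On this event, no coset has posterior probability above $1-1/M$. Hence $F_G(a)\le(1-\eta/M)/h+o(1)$, which is impossible for large $n$.

Every charged set therefore lies in one coset of $H$. Translating these sets into $H$ proves (13).

**Step 2: The intermediate range.** Put $\varepsilon=M/a-1$. We show that if $1/(\ell-1)<\varepsilon<\ell-1$, then for large $n$,

$$
\Phi_G(\varepsilon)=\max_{q\mid e}\Psi_q(\varepsilon). \tag{14}
$$

The inequality $\ge$ follows from (4). We prove $\le$ by induction on $M$. The hypothesis on $\varepsilon$ passes to nontrivial quotients of $G$. It forces $M$ to be odd. It also gives $1<b<q-1$ for $b=q/(1+\varepsilon)$ and every divisor $q\ge2$ of $e$.

*Most shares are extremal for one character.* Let $\rho=\max_{q\mid e}\rho_q(\varepsilon)>0$. Call $(\mu,\chi)$ *extremal* if $c(\mu,\chi)=\rho$. By finiteness, there is $\gamma\in(0,1)$ such that $c(\mu,\chi)\le\gamma\rho$ for all other pairs with $\mu\in\mathcal E$ and $\chi\ne1$.

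Theorem 3 gives $\Phi_G\ge\rho^n$. By (12), some $\chi\ne1$ therefore satisfies

$$
\prod_ic(\mu_i,\chi)\ge\rho^n/M. \tag{15}
$$

So $(\mu_i,\chi)$ is extremal for all but at most $L=\log M/\log(1/\gamma)$ indices. Let $q$ be the order of $\chi$.

For an extremal index, equality holds throughout (11). The last equality forces each layer to have size $\lfloor b\rfloor$ or $\lceil b\rceil$, hence between $1$ and $q-1$. The middle equality forces each layer to be an interval. The first forces the nonzero numbers $\widehat B_j$ to have the same argument. The layers then have a common center, so their sizes have the same parity, so they coincide. Thus $A_i$ is almost surely the preimage of an interval of size $\lfloor b\rfloor$ or $\lceil b\rceil$.

*Case $q<M$.* For $n>L$, one of the sets is almost surely invariant under $\ker\chi$. Hence $r_{\mathbf A}$ is unchanged when every $1_{A_i}$ is averaged over $\ker\chi$. That average is the mean of the indicators of the preimages of the layers of $A_i$.

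Replace each $A_i$ by the preimage of an independent, uniformly chosen layer. Mean sizes are preserved, and $\mathbb ER$ does not decrease, by convexity of the maximum. So $\Phi_G(\varepsilon)\le\Phi_{\mathbb Z_q}(\varepsilon)$, and the induction hypothesis gives (14).

*Case $q=M$.* Identify $G$ with $\mathbb Z_q$ so that $\chi(x)=\omega^x$. Here $b=a$. Let $\mu_i'$ be obtained from $\mu_i$ by replacing every set that is not an interval by an interval of the same size. Extremal indices are unaffected.

If $q\ge5$, the law at an extremal index charges an interval of size between $2$ and $q-2$. By Lemma 5(b), it then satisfies $c(\mu_i,\chi')<\rho$ for every $\chi'\notin\{1,\chi,\bar\chi\}$, and hence $c(\mu_i,\chi')\le\gamma\rho$. If $q=3$, there is no such $\chi'$.

For both tuples, these characters therefore contribute at most $M\gamma^{n-L}\rho^n$ in absolute value to (12). With $\nu(z)=\max_x\operatorname{Re}(\omega^xz)$, both tuples satisfy

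$$
\varphi=\frac2{a^n}\,\mathbb E\,\nu\Bigl(\prod_i\widehat A_i\Bigr)+O(\gamma^n\rho^n). \tag{16}
$$

The function $\nu$ is convex, positively homogeneous and invariant under multiplication by $\omega$. It also satisfies $\nu(z)\ge\cos(\pi/q)|z|$. By Lemma 5(a) and finiteness, there is $\beta\in(0,1)$ such that $\widehat B\in\beta\Pi_{|B|}$ for every set $B$ that is not an interval. If $I$ is an interval of the same size, it follows that

$$
\nu(\widehat Bz)\le\beta\,\nu(\widehat Iz)\qquad\text{for all }z\in\mathbb C .
$$

Suppose that some law, say $\mu_0$, charges a set $B$ that is not an interval. Passing to the primed tuple never lowers the integrand in (16). It raises the main term by at least

$$
\frac{2}{a}\,(1-\beta)\cos(\pi/q)\,\mu_0(B)\,s_q(|B|)\prod_{i\ge1}\frac{\mathbb E\,s_q(|A_i|)}a .
$$

The last product is at least $\prod_{i\ge1}c(\mu_i,\chi)$. This is at least $\rho^n/M$, by (15) and $c(\mu_0,\chi)\le1$. Also $s_q(|B|)\ge1$, and $\mu_0(B)$ is bounded below by a positive constant because $\mathcal E$ is finite. The gain is thus at least a positive constant times $\rho^n$. For large $n$ it exceeds the errors in (16), which contradicts optimality.

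So all charged sets are intervals. Lemma 1 and (2) give $\Phi_G(\varepsilon)\le\Psi_q(\varepsilon)$, which proves (14).

**Step 3: Conclusion.** We induct on $M$. The recursion (9) shows that $f_d$ does not decrease when $e$ is replaced by a multiple. It also shows that $f_d(\cdot,h)$ depends on $e$ only through $\gcd(h,e)$.

First let $h<M$. Apply (13), and then the induction hypothesis to each subgroup of order $h$. The exponent of such a subgroup divides $\gcd(h,e)$. It equals $\gcd(h,e)$ for any subgroup of order $h$ that contains a cyclic subgroup of order $\gcd(h,e)$, and such a subgroup exists. Hence $F_G(a)=f_d(a,h)=f_d(a,M)$ for large $d$.

Now let $h=M$, so that $\delta=\varepsilon$ and $\lambda=\ell$. The case $a=M$ is trivial. Since $a>M/\ell$, we have $\varepsilon<\ell-1$. The first line of (9) is then (14), and the second is Theorem 1(a). For the third, Theorem 1(b) gives

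$$
MF_G(a)-1=\varepsilon^{d+1}\bigl(MF_G(M-a)-1\bigr).
$$

Here $M-a\le M/\ell$. So either $M-a\le1$, or $F_G(M-a)$ falls under the case $h<M$ already treated. ∎
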